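\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generalization at Infinite Time in Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on the exponential loss drives a deep ReLU network that fits its data to a stationary point of margin maximization. This explains generalization only if the margin reached stays bounded below as the width and the number $N$ of examples grow. General bounds of this kind have been limited to two layers. We prove them for deep networks, from a random initialization and with no hypothesis on the trajectory. For three layers with the standard He initialization, the limiting margin is at least $c\gamma^3/\sqrt{d\log N}$ at all large widths, where $d$ is the input dimension and $\gamma$ is the random feature margin of the distribution. The resulting sample complexity is optimal in $d$ up to a logarithm. At every depth, and for every bounded distribution with separated classes, the test error stays $O(1/N)$ forever, uniformly in the width, provided the inner layers start at well separated scales or are switched on one after another during a finite warm-up. Without this proviso the limiting margin is still bounded below independently of the width at every depth, and the network generalizes on tightly clustered data. The proofs rest on a monotone quantity in which the norm of each layer is replaced by the length of the path it has traveled.
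\end{abstract}

\section{Introduction}

Overparameterized deep classifiers are trained long after they fit the data, often without a regularizer, and they still predict well. Banburski et al.\ \cite{theoryIII} proposed an explanation: the exponential loss makes the weights diverge, and the normalized weights then behave as if they were maximizing the margin under a norm constraint. The dynamical part of this proposal is now a theorem \cite{LyuLi,JT}. The statistical part, that this hidden norm control makes the trained network generalize, does not follow from it. The limit is only known to be a KKT point of margin maximization, which need not even be a local optimum \cite{VSS}.

The available lower bound on the limiting margin is the normalized margin at the time the data are first fitted. A random $m\times m$ matrix has a Frobenius norm of order $\sqrt m$ times its operator norm. In a network with $K$ layers of width $m$, this bound therefore loses a factor $m^{(K-2)/2}$. For $K=2$ nothing is lost, and Telgarsky \cite{Tel} proved generalization at infinite time in this way. For $K\ge3$ the bound becomes vacuous as the network becomes overparameterized.

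Our {\it main result} is that {\it gradient flow on a deep ReLU network recovers this lost factor, and reaches a margin that does not deteriorate with the width}. More precisely:

\begin{itemize}
\item At every depth and for every distribution with separated classes, the limiting margin is bounded below independently of both the width and the sample size $N$. The test error is $O(1/N)$ at all times after an initial phase. For $K\ge4$ this requires that the inner layers start at well separated scales, or that they are switched on one at a time. The second option applies to He initialization with equal widths, and after a finite time it is ordinary gradient flow.
\item For three layers, He initialization and ordinary gradient flow, all bounds are polynomial. At infinite time the test error is $O(\gamma^{-3}\sqrt{d\log N/N})$.
\item At every depth, ordinary gradient flow from He initialization reaches a margin bounded below independently of the width. On tightly clustered data the bound is also independent of $N$ and $d$.
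\item A large kernel margin alone does not suffice. There are distributions with constant $\gamma$ on which the limit network needs $\Omega(d)$ examples, at every depth.
\end{itemize}

\noindent These results hold far outside the kernel regime: the norm of every layer diverges, and the initial weights become negligible. We do not settle the case of $K\ge4$ layers of equal scale, without warm-up, on a general distribution.

\section{Deep networks: definitions and properties}

{\it Definitions.} A network with $K\ge3$ layers is
\[
f(W;x)=W_Kh_{K-1}(x),\qquad h_0(x)=x,\qquad h_k(x)=\sigma(W_kh_{k-1}(x)),
\]
where $\sigma$ is the ReLU, $W_k\in\R^{m_k\times m_{k-1}}$, $m_0=d$ and $m_K=1$. We call $2,\dots,K-1$ the {\it inner} layers. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes absolute constants. The map $x\mapsto h_k(x)$ is Lipschitz with constant $\prod_{j\le k}\|W_j\|$.

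{\it Network homogeneity.} With $\rho_k=\|W_k\|_F$, $V_k=W_k/\rho_k$ and $\rho=\prod_k\rho_k$, we have $f(W;x)=\rho f(V;x)$. The {\it normalized margin} is $\min_ny_nf(V;x_n)$.

{\it Separability.} The $N\ge3$ examples $(x_n,y_n)$ are drawn independently from a distribution with $|x|\le1$ and $y\in\{-1,1\}$. The test error is $\err(W)=\Pr[yf(W;x)\le0]$. Let $\cN(\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ that cover the support of $x$. Our only assumption on the distribution is that, for some $\gamma>0$ and some measurable $\varphi:\R^d\to[-1,1]$,
\begin{equation}\label{sep}
yF(x)\ge\gamma\ \text{ on the support},\qquad F(x)=\E_z[\varphi(z)\sigma(z\cdot x)],
\end{equation}
where $z$ is a standard Gaussian vector. Since $F$ is $1$-Lipschitz and $F(0)=0$, we have $\gamma\le1$, and points with opposite labels are at least $2\gamma$ apart. Conversely, suppose that one input coordinate is a nonzero constant, which is how \cite{theoryIII} supplies a bias. Then \eqref{sep} holds for {\it every} distribution whose two classes have disjoint supports (Appendix \ref{app:data}). Throughout we put
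\[
\mu=10^{-4K}\gamma^2 .
\]

{\it Initialization.} Let the $Z_k$ be independent standard Gaussian matrices, and let
\[
W_k(0)=\frac{b_k}{\sqrt{m_k}}Z_k\quad(k<K),\qquad W_K(0)=\frac{b_K}{\sqrt{m_{K-1}}}Z_K,\qquad B=\prod_{k=1}^Kb_k .
\]
We call $b_k>0$ the {\it scale} of layer $k$. We fix $\delta\in(0,1)$ and always assume that
\begin{equation}\label{adm}
d\le m_1\le\dots\le m_{K-1},\quad b_K=\min_kb_k,\quad m_1\ge C_0^K\gamma^{-4}\log\tfrac N\delta,\quad B\ge C_0^K\gamma^{-2}\log N,
\end{equation}
for a large absolute constant $C_0$. There is no upper bound on widths or scales.

He initialization \cite{He}, with variance $2/m_{k-1}$ in layer $k$, has $b_k=\sqrt{2m_k/m_{k-1}}$ for $k<K$ and $b_K=\sqrt2$. With equal widths $m$ it satisfies \eqref{adm} once $m\ge C_0^{2K}d\gamma^{-4}\log^2(N/\delta)$. The NTK parameterization with equal widths is also covered: after a common rescaling of the weights and of time, it has equal scales and $B\propto\sqrt m$.

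{\it Structural property.} Backpropagation computes $g_K=1$ and $g_k=D_kW_{k+1}^Tg_{k+1}$, where $D_k$ is the diagonal matrix of ReLU slopes in layer $k$. It returns $g_kh_{k-1}^T$ as the gradient of $f$ in $W_k$. We allow any slope in $[0,1]$ at a kink, and convex combinations of the resulting tuples $(g_k)_k$. This includes every Clarke subgradient \cite{BP}. For every such choice,
\begin{equation}\label{struct}
g_k^TW_kh_{k-1}(x)=f(W;x),\qquad |g_k|\le\prod_{j>k}\|W_j\|,\qquad (g_{K-1})_i\in[0,1]\cdot(W_K)_i .
\end{equation}
The first relation is Euler's identity, the structural lemma of \cite{Liang,theoryIII}.

{\it Gradient flow.} Let $p_n=y_nf(W;x_n)$ and $L=\sum_ne^{-p_n}$. Writing $g_{k,n}$ for $g_k$ at the input $x_n$, put
\[
G=-\log L,\qquad q_n=\frac{e^{-p_n}}L,\qquad \Gamma_k=\sum_nq_ny_n\,g_{k,n}\,h_{k-1}(x_n)^T .
\]
A {\it trajectory} is a locally absolutely continuous curve on $[0,\infty)$ such that, for almost every $t$ and some choice of the $g_{k,n}$,
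\begin{equation}\label{flow}
\dot W_k=\chi_k(t)\,L\,\Gamma_k,\qquad k=1,\dots,K .
\end{equation}
{\it Ordinary gradient flow} is the case $\chi_k\equiv1$. In a {\it $\Lambda$-warm-up} we fix any ordering $k_1,\dots,k_{K-2}$ of the inner layers. Layers $1$, $K$ and $k_1$ have $\chi\equiv1$. The factor $\chi_{k_{i+1}}$ switches from $0$ to $1$, permanently, when $\int_0^t\|\dot W_{k_i}\|_F$ reaches $\Lambda b_{k_i}$. For $K=3$ the two notions coincide. Our results hold for all trajectories, so uniqueness plays no role.

An absolutely continuous function has derivative zero almost everywhere on its zero set. Applied to the preactivations and activations, this shows that the chain rule holds for almost every $t$, whatever slopes are chosen at the kinks. Hence $\dot G=\sum_k\ip{\Gamma_k}{\dot W_k}$. With \eqref{struct} and \eqref{flow} we obtain
\begin{equation}\label{basic}
\dot G=\sum_k\|\Gamma_k\|_F\|\dot W_k\|_F,\qquad \ip{\Gamma_k}{W_k}=\sum_nq_np_n\ge\min_np_n\ge G .
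\end{equation}

{\it Complexity control.} We say that a trajectory is {\it $M$-controlled from time $T$} if
\begin{enumerate}
\item[(C1)] $\min_np_n\ge M\prod_k\|W_k\|>0$ for all $t\ge T$;
\item[(C2)] every $\rho_k$ tends to infinity, and $\liminf_{t\to\infty}\min_ny_nf(V;x_n)\ge M$.
\end{enumerate}
Each property gives a test error bound in which the widths do not appear (Appendix \ref{app:gen}).

\section{Related work}

For linear predictors, gradient descent on separable data converges in direction to the maximum margin solution \cite{Soudry} and does not overfit at any time \cite{Shamir}. The extension to homogeneous networks was proposed in \cite{theoryIII,Nacson}. Lyu and Li \cite{LyuLi} proved that a smoothed normalized margin increases once $L<1$, and that limit directions are KKT points. Ji and Telgarsky \cite{JT} proved that the direction converges. Cai et al.\ \cite{Cai} treated nearly homogeneous networks by subtracting an offset from the smoothed margin, under a stronger condition on the loss. Our Lemma \ref{lem:mono} descends from the monotonicity arguments of \cite{LyuLi,Cai}. It differs in measuring each layer by its path length, and in charging for the initial weights only through their pairing with the gradient.

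Generalization of the limit has been studied mainly for two layers. Chizat and Bach \cite{CB} obtain the global maximum margin at infinite width, assuming convergence of the primal and dual variables. Frei et al.\ \cite{Frei} show that all KKT points generalize on nearly orthogonal clusters. The closest work is that of Telgarsky \cite{Tel}, who shows that a two-layer ReLU network reaches, and then keeps, a normalized margin of the order of the squared NTK margin. We follow his plan of an initial phase followed by a monotonicity argument, and Lemma \ref{lem:first} is a simple deep version of his first step. The sign-aligned test matrix of Section \ref{sec:three} goes back to the perceptron argument of Brutzkus et al.\ \cite{Brutzkus}.

For deep ReLU networks, test error bounds under kernel margin assumptions such as \eqref{sep} are given in \cite{CaoGu,Chen,Li}. They apply while the weights stay near their initial values, so the required width grows with the training time. At a fixed width, training on an exponential-type loss eventually leaves this regime \cite{Yu}. Chatterji, Long and Bartlett \cite{CLB} prove that the training loss of deep networks with smoothed ReLUs tends to zero. Wei et al.\ \cite{Wei} prove generalization for global minimizers of a weakly regularized loss. Lyu et al.\ \cite{grok} show, with weight decay, that the passage from the kernel regime to margin maximization can either improve or destroy test accuracy. We know of no earlier width-independent lower bound on the limiting margin of randomly initialized ReLU networks with three or more layers on general data.

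\section{Main results}

We consider three settings:
\begin{enumerate}
\item ordinary gradient flow at any depth and any scales;
\item any depth, with inner layers that leave their initial scale one at a time;
\item three layers with a large first-layer scale, as in He initialization.
\end{enumerate}
We first show that the flow separates the data with a margin that is large relative to the {\it operator} norms. We then introduce the monotone quantity that turns this into a margin relative to the {\it Frobenius} norms, and apply it in the three settings. Theorem \ref{main} collects the conclusions.

\subsection{Reaching separability}

The randomness of the weights enters only through the following lemma, proved in Appendix \ref{app:init}. A superscript $0$ denotes a value at time $0$.

\begin{lemma}\label{lem:init}
Fix a sample in the support of the distribution. With probability at least $1-\delta$:
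\begin{enumerate}
\item[(a)] $\|W_k^0\|\le3b_k$ for all $k$;
\item[(b)] for each $k<K$ there is $v_k$ with $|v_k|\le1$ and $y_n\,v_k\cdot h_k^0(x_n)\ge12^{-k}\gamma\,b_1\cdots b_k$ for all $n$;
\item[(c)] $G(0)\ge-\mu B$;
\item[(d)] the vector $\zeta$ with entries $\zeta_i=\max_n|(W_2^0h_1^0(x_n))_i|$ satisfies $|\zeta|\le Cb_1b_2\sqrt{\log N}$.
\end{enumerate}
\end{lemma}

Until Section \ref{sec:summary} we work on this event, and all arguments are deterministic. Put $a_k=4b_k$.

\begin{lemma}\label{lem:first}
Every trajectory has a finite time $T$ such that, for all $k$,
\begin{equation}\label{atT}
\int_0^T\|\dot W_k\|_F\le b_K,\qquad\|W_k(T)\|\le a_k,\qquad G(T)\ge\mu\prod_ja_j .
\end{equation}
Moreover, every layer is switched on in finite time, and every $\rho_k$ tends to infinity.
\end{lemma}

\begin{proof}
Let $\theta=96^{-K}\gamma$ and $|\dot W|^2=\sum_k\|\dot W_k\|_F^2$. Let $T$ be the first time at which $\int_0^t|\dot W|=\theta b_K$. Up to that time, $\|W_k-W_k^0\|\le\theta b_k$ and $\|W_k\|\le4b_k$. Replacing the layers one at a time gives
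\[
|h_{K-1}(x_n)-h_{K-1}^0(x_n)|\le K4^K\theta B/b_K\le12^{-K}\gamma B/b_K .
\]
The $q_n$ sum to one, so Lemma \ref{lem:init}(b) yields
\[
\|\Gamma_K\|_F\ge\sum_nq_ny_n\,v_{K-1}\cdot h_{K-1}(x_n)\ge12^{-K}\gamma B/b_K .
\]
If $T$ were infinite, the weights would stay bounded. Then $L$, and with it $|\dot W|\ge L\|\Gamma_K\|_F$, would be bounded away from zero, a contradiction. By \eqref{flow} and \eqref{basic},
\[
\dot G=\Big(\sum_k\chi_k\|\Gamma_k\|_F^2\Big)^{1/2}|\dot W|\ge\|\Gamma_K\|_F|\dot W| .
\]
Hence $G(T)\ge(1152^{-K}\gamma^2-\mu)B\ge2500^{-K}\gamma^2B=\mu\prod_ja_j$. This proves \eqref{atT}.

By \eqref{basic}, $\frac d{dt}\rho_k^2=2\chi_kL\sum_nq_np_n$, which is the balancing identity of \cite{Du,theoryIII}. For $t\ge T$ we have $\sum_nq_np_n\ge G(T)>0$. If $\int_T^\infty L\sum_nq_np_n$ were finite, the weights would be bounded and the integrand would be bounded away from zero. So the integral diverges, and $\rho_k\to\infty$ for every layer that is ever switched on. Such a layer travels an infinite path, so in a warm-up the next layer is switched on as well.
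\end{proof}

\subsection{A margin normalized by path length}

For $t\ge T$ define
\[
\ell_k(t)=\frac1{a_k}\int_T^t\|\dot W_k\|_F,\qquad u_k=a_k(1+\ell_k).
\]
Then $\|W_k\|\le u_k$, and $\ell_k\to\infty$ by Lemma \ref{lem:first}. We say that a pair $(c,\varepsilon)$ with $c\ge1$ and $\varepsilon\ge0$ is {\it valid for layer $k$} on an interval $I\subset[T,\infty)$ if, almost everywhere on $I$,
\begin{equation}\label{valid}
\ip{\Gamma_k}{W_k(T)}\le a_k\Big(c\,\|\Gamma_k\|_F+\varepsilon\prod_{j\ne k}u_j\Big).
\end{equation}
For an inner layer, Cauchy--Schwarz gives only $c=\sqrt{m_{k-1}}$. One can do much better because the gradient is close to a matrix of low rank.

\begin{lemma}\label{lem:valid}
The following pairs are valid on $[T,\infty)$:
\begin{enumerate}
\item[(a)] $(\sqrt d,0)$ for layer $1$, and $(1,0)$ for layer $K$;
\item[(b)] $(c,1)$ for every layer and every $c\ge1$;
\item[(c)] $(\sqrt r,\varepsilon)$ for every layer, if the training inputs are covered by $r$ balls of radius $\varepsilon$.
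\end{enumerate}
\end{lemma}

\begin{proof}
Write $A=W_k(T)$. For (a), use $\|A\|_F\le a_k\sqrt{\operatorname{rank}A}$. For (b), use \eqref{struct} and $|h_{k-1}(x_n)|\le\prod_{j<k}u_j$.

For (c), fix $t$. Let $E$ be the orthogonal projection onto the span of the images of the $r$ centers under $h_{k-1}$. By the Lipschitz bound, $|(I-E)h_{k-1}(x_n)|\le\varepsilon\prod_{j<k}u_j$. Also $\|AE\|_F\le a_k\sqrt r$. Therefore
\[
\ip{\Gamma_k}A=\ip{\Gamma_k}{AE}+\sum_nq_ny_n\,g_{k,n}^TA(I-E)h_{k-1}(x_n)\le a_k\sqrt r\,\|\Gamma_k\|_F+a_k\varepsilon\prod_{j\ne k}u_j .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mono}
Let $I\subset[T,\infty)$ be an interval and $S$ a set of layers. Suppose that each $k\in S$ has a pair $(c_k,\varepsilon_k)$ valid on $I$, and that $\ell_j\le1$ on $I$ for $j\notin S$. Define
\[
R_k=\begin{cases}c_k+\ell_k,&k\in S,\\ 2,&k\notin S,\end{cases}\qquad P=\prod_{k=1}^Ka_kR_k,\qquad \Psi=\frac GP-\sum_{k\in S}\frac{\varepsilon_k}{R_k}.
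\]
Then $\Psi$ is nondecreasing on $I$. If $\Psi\ge\nu>0$ on $I$, the following also hold.
\begin{enumerate}
\item[(a)] On $I$ we have $\min_np_n\ge\nu\prod_k\|W_k\|>0$.
\item[(b)] If $S$ contains all layers and $I$ is unbounded, then (C2) holds with $M=\nu$.
\item[(c)] For ordinary gradient flow, let $k\in S$ satisfy $R_k\le Q$ on $I$, and let $j\notin S$ satisfy $b_j\ge\Lambda b_k$. Then $\ell_j$ increases on $I$ by at most $Q^2/(2\nu\Lambda^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $I$ we have $u_j\le a_jR_j$ for every $j$. For $k\in S$, \eqref{basic} and \eqref{valid} give
\[
G\le\ip{\Gamma_k}{W_k-W_k(T)}+\ip{\Gamma_k}{W_k(T)}\le a_kR_k\|\Gamma_k\|_F+\frac{\varepsilon_kP}{R_k},
\]
that is,
\begin{equation}\label{lower}
\|\Gamma_k\|_F\ge\frac P{a_kR_k}\Big(\frac GP-\frac{\varepsilon_k}{R_k}\Big)\ge\frac{P\,\Psi}{a_kR_k}.
\end{equation}
By \eqref{basic}, $\dot G\ge\sum_{k\in S}\|\Gamma_k\|_F\,a_k\dot R_k$. Since $\dot R_k\ge0$, the first inequality in \eqref{lower} yields
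\[
\frac d{dt}\frac GP=\frac{\dot G}P-\frac GP\sum_{k\in S}\frac{\dot R_k}{R_k}\ge-\sum_{k\in S}\frac{\varepsilon_k\dot R_k}{R_k^2}=\frac d{dt}\sum_{k\in S}\frac{\varepsilon_k}{R_k}.
\]
As $\Psi$ is locally absolutely continuous, it is nondecreasing.

Now let $\Psi\ge\nu$. Then $\min_np_n\ge G\ge\nu P>0$, so no layer vanishes, and $P\ge\prod_k\|W_k\|$ gives (a). For (b), we have $a_kR_k\ge\rho_k(t)-\rho_k(T)$ and $\rho_k\to\infty$, so $\liminf P/\rho\ge1$. For (c), \eqref{struct} gives $\|\Gamma_j\|_F\le\prod_{i\ne j}u_i\le P/(2a_j)$. Together with \eqref{lower}, this gives
\[
\dot\ell_j\le\frac{LP}{2a_j^2},\qquad\dot\ell_k\ge\frac{LP\nu}{a_k^2Q}.
\]
Thus $\dot\ell_j\le Q\dot\ell_k/(2\nu\Lambda^2)$. Integrate and use $\ell_k\le Q$.
\end{proof}

\subsection{Arbitrary scales: the width drops out}

\begin{proposition}\label{prop:any}
Suppose that the training inputs are covered by $r$ balls of radius $\varepsilon\ge0$. Let $D=\min(d,r)$, and suppose that
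\begin{equation}\label{cluster}
2K\varepsilon\sqrt D\,r^{(K-3)/2}\le\mu .
\end{equation}
Then every trajectory is $M$-controlled from time $T$, with $M=\mu/(2\sqrt D\,r^{(K-2)/2})$. The choice $r=N$, $\varepsilon=0$ is always allowed.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:mono} on $[T,\infty)$ with all layers in $S$. Use $(1,0)$ for layer $K$ and $(\sqrt r,\varepsilon)$ for the inner layers. For layer $1$ use $(\sqrt d,0)$ if $d\le r$, and $(\sqrt r,\varepsilon)$ otherwise. By \eqref{atT} and \eqref{cluster}, $\Psi(T)\ge2M-K\varepsilon/\sqrt r\ge M$.
\end{proof}

\subsection{One inner layer at a time: the sample size drops out}

For $K=3$, condition \eqref{cluster} can be met for any distribution with an $r$ that does not depend on $N$. For $K\ge4$ it may fail, since a finer cover for one inner layer raises the cost of all the others. We avoid this circularity by adding the inner layers to $S$ one at a time. Once a layer has traveled far, its error term $\varepsilon_k/R_k$ is negligible, and its cover never needs to be refined again.

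Let $J=K-2$ and define, for $i=1,\dots,J$,
\begin{equation}\label{rec}
\nu_0=\frac\mu{2^J\sqrt d},\qquad s_i=\sqrt{\cN(\nu_{i-1})},\qquad\nu_i=\frac{\nu_{i-1}}{4s_i},\qquad M_*=\nu_J,\qquad\Lambda_*=\Big(\frac K{M_*}\Big)^{3/2}.
\end{equation}
These numbers depend only on the depth and the distribution.

\begin{proposition}\label{prop:stag}
Let $\Lambda\ge\Lambda_*$, and assume one of the following:
\begin{enumerate}
\item[(A)] the flow is ordinary, and any two inner layers have scales that differ by a factor of at least $\Lambda$;
\item[(B)] the flow has a $\Lambda$-warm-up.
\end{enumerate}
Then every trajectory is $M_*$-controlled from time $T$.
\end{proposition}

\begin{proof}
List the inner layers as $k_1,\dots,k_J$, by increasing scale in case (A) and in the order of the warm-up in case (B). Give layers $1$ and $K$ the pairs of Lemma \ref{lem:valid}(a). Give layer $k_i$ the pair $(s_i,\nu_{i-1})$, which is valid by Lemma \ref{lem:valid}(c). Let $P_i$ and $\Psi_i$ be the quantities of Lemma \ref{lem:mono} for $S_i=\{1,K,k_1,\dots,k_i\}$, $0\le i\le J$.

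Put $Q=K/M_*$. Since $s_i\le1/(4M_*)$, we have $s_i+1<Q$. Let $t_0=T$ and $t_J=\infty$. For $0<i<J$ let $t_i$ be the first time at which $s_i+\ell_{k_i}=Q$. It is finite because $\ell_{k_i}\to\infty$. We prove by induction on $i=1,\dots,J$ that $t_i>t_{i-1}$ and that, between these two times,
\begin{equation}\label{ind}
\Psi_i\ge\nu_i,\qquad\ell_{k_j}\le\frac i{2K}\quad\text{for all }j>i .
\end{equation}

{\it Start of stage $i$.} At time $t_{i-1}$ we have $G/P_{i-1}\ge\nu_{i-1}$, and $\ell_{k_j}\le(i-1)/(2K)$ for $j\ge i$. This follows from \eqref{atT} if $i=1$ and from the induction hypothesis otherwise. Hence at that time $R:=s_i+\ell_{k_i}\le s_i+1\le2s_i$, and in particular $t_i>t_{i-1}$. We have $P_i=P_{i-1}R/2$. Each earlier inner layer has $R_{k_j}\ge Q$ and $\varepsilon_{k_j}\le1$. Therefore
\[
\Psi_i(t_{i-1})\ge\frac{2\nu_{i-1}}R-\frac{\nu_{i-1}}R-\frac KQ\ge\frac{\nu_{i-1}}{2s_i}-M_*=2\nu_i-M_*\ge\nu_i .
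\]

{\it During stage $i$.} Let $I$ be the largest initial part of the stage on which $\ell_{k_j}\le1$ for all $j>i$. By Lemma \ref{lem:mono}, $\Psi_i\ge\nu_i\ge M_*$ on $I$. If $i=J$, then $I$ is the whole stage. Let $i<J$. In case (A), Lemma \ref{lem:mono}(c) with $k=k_i$ shows that each $\ell_{k_j}$ with $j>i$ increases on $I$ by at most
\[
\frac{Q^2}{2M_*\Lambda^2}\le\frac1{2M_*Q}=\frac1{2K}.
\]
In case (B), the path of layer $k_i$ on $[0,t_i]$ has length at most $b_K+a_{k_i}(Q-1)<4Qb_{k_i}\le\Lambda b_{k_i}$. So the later layers have not been switched on. In both cases $\ell_{k_j}\le i/(2K)<1$ on $I$. By continuity $I$ is the whole stage, and \eqref{ind} follows.

Lemma \ref{lem:mono}(a), applied in every stage, gives (C1). Lemma \ref{lem:mono}(b), applied in the last stage, gives (C2).
\end{proof}

Condition (A) holds for He initialization with rapidly increasing widths, for instance $m_k=m^{k^2}$ with $m$ large. With equal widths it holds after layer $k$ of a He initialization is multiplied by $\Lambda^{(K+1)/2-k}$. This leaves the initial function unchanged, and it is equivalent to constant learning rates that decay geometrically toward the input. Condition (B) puts no further restriction on the scales.

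\subsection{Three layers: polynomial bounds}\label{sec:three}

Covering numbers can be exponential in the dimension. For the last inner layer they can be avoided. By \eqref{struct}, the sign of each coordinate of $g_{K-1,n}$ does not depend on the example. So a single rank-one direction dominates the whole contribution of the random initial matrix, as long as the inputs to that layer are linearly separable.

\begin{proposition}\label{prop:three}
Let $K=3$ and $b_1\ge C\sqrt d\,\gamma^{-6}(\log N)\,b_2$, with $C$ large enough. Then every trajectory is $M$-controlled from time $T$, with $M=c_0\gamma^3/\sqrt{d\log N}$ for an absolute constant $c_0>0$.
\end{proposition}

\begin{proof}
For a large absolute constant $C_1$, put
\[
c=\frac{C_1\sqrt{\log N}}\gamma,\qquad\nu=\frac\mu{4c},\qquad M=\frac\nu{2\sqrt d},\qquad Q=\frac1M,\qquad\Lambda=\frac{2Q}\nu .
\]
Then $M$ has the stated form, $Q>c$ and $\Lambda\ge2/\mu$. The hypothesis gives $b_1\ge\Lambda b_2$. Let $t_1$ be the first time at which $\ell_1=\mu/8$ or $c+\ell_2=Q$, and let $I=[T,t_1]$. On $I$,
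\[
\|W_1-W_1^0\|\le b_3+a_1\mu/8\le\mu b_1 .
\]
With Lemma \ref{lem:init}(b), this gives for all $n$
\begin{equation}\label{feat}
|h_1(x_n)-h_1^0(x_n)|\le\mu b_1,\qquad y_n\,v_1\cdot h_1(x_n)\ge\gamma b_1/24 .
\end{equation}

{\it The pair $(c,\mu/4)$ is valid for layer $2$ on $I$.} Decompose $\ip{\Gamma_2}{W_2(T)}$ as
\[
\ip{\Gamma_2}{W_2(T)-W_2^0}+\sum_nq_ny_n\,g_{2,n}^TW_2^0h_1^0(x_n)+\sum_nq_ny_n\,g_{2,n}^TW_2^0\big(h_1(x_n)-h_1^0(x_n)\big).
\]
The first term is at most $b_2\|\Gamma_2\|_F$ by \eqref{atT}. The third is at most $3\mu b_1b_2u_3\le a_2(\mu/4)u_1u_3$ by \eqref{feat}. The second is at most $\sum_nq_n\omega_n$, where
\[
\omega_n=\sum_i|(g_{2,n})_i|\,\zeta_i\ge0 .
\]
Let $H$ be the matrix whose $i$th row is $\sign((W_3)_i)\,\zeta_i\,v_1^T$, so that $\|H\|_F\le|\zeta|$. By the last relation in \eqref{struct} and by \eqref{feat},
\[
|\zeta|\,\|\Gamma_2\|_F\ge\ip{\Gamma_2}H=\sum_nq_n\,\omega_n\,y_n\,v_1\cdot h_1(x_n)\ge\frac{\gamma b_1}{24}\sum_nq_n\omega_n .
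\]
By Lemma \ref{lem:init}(d), the second term is therefore at most $Cb_2\gamma^{-1}\sqrt{\log N}\,\|\Gamma_2\|_F$. This proves validity when $C_1$ is large enough.

{\it First stage.} Apply Lemma \ref{lem:mono} on $I$ with $S=\{2,3\}$ and the pairs $(c,\mu/4)$ and $(1,0)$. We have $\Psi(T)\ge\mu/(2c)-\mu/(4c)=\nu$, so $G/P\ge\Psi\ge\nu$ on $I$. By part (c) of that lemma,
\[
\ell_1(t_1)\le\frac{Q^2}{2\nu\Lambda^2}=\frac\nu8<\frac\mu8 .
\]
Hence $c+\ell_2(t_1)=Q$.

{\it Second stage.} On $[t_1,\infty)$ use all three layers, with the pairs $(\sqrt d,0)$, $(c,1)$ and $(1,0)$ from Lemma \ref{lem:valid}. The only factor of $P$ that changes is $R_1$, from $2$ to $\sqrt d+\ell_1(t_1)\le2\sqrt d$. So the new $\Psi$ satisfies $\Psi(t_1)\ge\nu/\sqrt d-1/Q=M$. Parts (a) and (b) of Lemma \ref{lem:mono} complete the proof.
\end{proof}

\subsection{Summary}\label{sec:summary}

\begin{theorem}\label{main}
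Let the distribution satisfy \eqref{sep} and let the initialization satisfy \eqref{adm}. Each of the following statements holds with probability at least $1-3\delta$ over the sample and the initialization, simultaneously for all trajectories. In each case $L<1$ from a finite time $T$ on, and the norm of every layer tends to infinity.
\begin{enumerate}
\item {\rm (Every depth, every separated distribution.)} Let $M_*$ and $\Lambda_*$ be given by \eqref{rec}. They do not depend on $N$, on the widths or on the scales. Assume that $K=3$, or that (A) or (B) of Proposition \ref{prop:stag} holds with $\Lambda\ge\Lambda_*$. Then
\[
\liminf_{t\to\infty}\min_ny_nf(V;x_n)\ge M_*,\qquad\sup_{t\ge T}\err(W(t))\le\frac{\cN(M_*/4)+\log(1/\delta)}N .
\]
The second bound persists if an adversary may move each test point by less than $M_*/2$.

\item {\rm (Three layers, standard training.)} Let $K=3$, with He initialization, equal widths $m\ge Cd^2\gamma^{-12}\log^2(N/\delta)$ and ordinary gradient flow. Then
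\[
\liminf_{t\to\infty}\min_ny_nf(V;x_n)\ge\frac{c_0\gamma^3}{\sqrt{d\log N}},\qquad\limsup_{t\to\infty}\err(W(t))\le\frac C{\gamma^3}\sqrt{\frac{d\log N}N}+\sqrt{\frac{\log(1/\delta)}{2N}} .
\]

\item {\rm (Every depth, standard training.)} For ordinary gradient flow, with no further condition on the scales,
\[
\liminf_{t\to\infty}\min_ny_nf(V;x_n)\ge\frac\mu{2\sqrt d\,N^{(K-2)/2}} .
\]
If the support is covered by $r$ balls of radius $\mu/(2Kr^{(K-2)/2})$, then the limiting margin is at least $\mu/(2r^{(K-1)/2})$, and in any dimension
\[
\limsup_{t\to\infty}\err(W(t))\le\frac{16}\mu\sqrt{\frac{Kr^{K-1}}N}+\sqrt{\frac{\log(1/\delta)}{2N}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
On the event of Lemma \ref{lem:init}, apply Propositions \ref{prop:stag}, \ref{prop:three} and \ref{prop:any} respectively. In the first statement, condition (A) is empty when $K=3$. In the second, $b_1/b_2=\sqrt{m/d}$. In the third, use $D\le d$ for the first bound and $D\le r$ for the others. The test error bounds follow from Lemma \ref{lem:gen} in Appendix \ref{app:gen}.
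\end{proof}

For fixed $\gamma$, accuracy and confidence, the second statement needs $O(d\log d)$ examples. Proposition \ref{prop:lower} in Appendix \ref{app:data} shows that $\Omega(d)$ can be necessary.

\section{Discussion}

Since $L<1$ after time $T$, the results of \cite{LyuLi,JT} apply to Clarke trajectories: the weights converge in direction to a KKT point of margin maximization. Theorem \ref{main} adds that the KKT point selected from a random start has a margin large enough to generalize, however wide the network is. In the settings covered, this confirms the explanation proposed in \cite{theoryIII}. Their standing assumption that separability is reached is here a conclusion.

The theorem also describes the trained weights. The normalized margin is at most $\prod_k\|W_k\|/\rho_k$. So along an $M$-controlled trajectory, the product of the stable ranks $\rho_k^2/\|W_k\|^2$ is asymptotically at most $M^{-2}$. With equal widths, each inner layer starts with a stable rank of order $m$. Training brings it down to a level that does not depend on $m$.

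The results have limits. They concern continuous time, the exponential loss and noiseless labels, and they do not say that the margin is close to the best possible. The constants in the first statement of the theorem are large. If $\cN(\varepsilon)$ behaves like $\varepsilon^{-s}$, each step of \eqref{rec} multiplies $\log(1/\nu_i)$ by about $1+s/2$. An exponential dependence on the intrinsic dimension cannot be avoided for arbitrary separated classes, but we have no reason to think that this dependence on depth is sharp.

The main open problem is whether (A) and (B) can be dropped for $K\ge4$. Our inequalities allow two inner layers to grow together without improving the margin, each amplifying the high-rank part of the other's initialization. We do not know whether gradient flow from Gaussian weights ever behaves in this way. A second question is whether the polynomial bounds for three layers extend to greater depth, where the coordinates of the backpropagated vectors change sign from one example to another.

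\appendix
\begin{center}{\bf\large Appendix}\end{center}

\section{The network at initialization}\label{app:init}

We prove Lemma \ref{lem:init}, using Gaussian concentration and Bernstein's inequality \cite{Ver}. We expose the layers in order. At each step we condition on the earlier layers and assume that they satisfy (a) and (b). For $C_0$ large, \eqref{adm} makes the sum of all failure probabilities below at most $\delta$.

(a) For $k<K$ we have $\E\|Z_k\|\le\sqrt{m_k}+\sqrt{m_{k-1}}\le2\sqrt{m_k}$. So $\|Z_k\|\le3\sqrt{m_k}$ except with probability $e^{-m_k/2}$. In the same way, $\|Z_K\|\le3\sqrt{m_{K-1}}$ except with probability $e^{-m_{K-1}/2}$.

(b) Put $\hat h_{k,n}=h_k^0(x_n)/(b_1\cdots b_k)$ and $\gamma_k=12^{-k}\gamma$. By (a), $|\hat h_{k,n}|\le3^k$. Let $z_i$ denote the rows of the matrix being exposed. For $k=1$ take $(v_1)_i=\varphi(z_i)/\sqrt{m_1}$. Then $|v_1|\le1$ and
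\[
y_n\,v_1\cdot\hat h_{1,n}=\frac1{m_1}\sum_iy_n\varphi(z_i)\sigma(z_i\cdot x_n).
\]
The terms are independent, with mean at least $\gamma$ and subgaussian norm at most $C$. So the average is at least $\gamma_1$ for all $n$, except with probability $2Ne^{-m_1\gamma^2/C}$.

Given $v_k$ with $k<K-1$, take $v_{k+1}=Z_{k+1}v_k/(3\sqrt{m_{k+1}})$. Its norm is at most $1$ when (a) holds, and
\[
y_n\,v_{k+1}\cdot\hat h_{k+1,n}=\frac13\cdot\frac1{m_{k+1}}\sum_iy_n(z_i\cdot v_k)\,\sigma(z_i\cdot\hat h_{k,n}).
\]
Since $\sigma(s)=(s+|s|)/2$ and $z_i$ is symmetric, each term has mean $\frac12y_n\,v_k\cdot\hat h_{k,n}\ge\gamma_k/2$. Its subexponential norm is at most $C3^k$. So the average of the terms is at least $\gamma_k/4$ for all $n$, except with probability $2N\exp(-m_{k+1}\gamma_k^2/(C9^k))$. The left side is then at least $\gamma_k/12=\gamma_{k+1}$.

(c) Given the first $K-1$ layers, $f(W^0;x_n)$ is a centered Gaussian with standard deviation at most $3^KB/\sqrt{m_{K-1}}$. So $\max_n|p_n|\le\mu B/2$, except with probability $2N\exp(-m_{K-1}\mu^2/(8\cdot9^K))$. Also $\log N\le\mu B/2$ by \eqref{adm}. Hence $G(0)\ge-\log N-\max_n|p_n|\ge-\mu B$.

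(d) Given $W_1^0$, each $\zeta_i$ is the largest absolute value of $N$ centered Gaussians of variance at most $9b_1^2b_2^2/m_2$. Hence $\E|\zeta|^2\le Cb_1^2b_2^2\log N$. The map $Z_2\mapsto|\zeta|$ is Lipschitz for the Frobenius norm, with constant $3b_1b_2/\sqrt{m_2}$. So $|\zeta|\le\E|\zeta|+3b_1b_2$, except with probability $e^{-m_2/2}$. \qed

\section{From margins to test error}\label{app:gen}

Both bounds below follow from standard arguments.

\begin{lemma}\label{lem:gen}
Fix the architecture and $M\in(0,\gamma]$. With probability at least $1-2\delta$ over the sample, every trajectory that is $M$-controlled from time $T$ satisfies
\[
\sup_{t\ge T}\err(W(t))\le\frac{\cN(M/4)+\log(1/\delta)}N,\qquad\limsup_{t\to\infty}\err(W(t))\le\frac{8\sqrt K}{M\sqrt N}+\sqrt{\frac{\log(1/\delta)}{2N}} .
\]
The first bound persists if each test point may be moved by less than $M/2$.
\end{lemma}

\begin{proof}
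Partition the support into $r=\cN(M/4)$ measurable cells of diameter at most $M/2<2\gamma$. The label is constant on each cell. A fixed union of cells of mass greater than $s$ contains no training input with probability at most $e^{-Ns}$, and there are $2^r$ unions. So with probability at least $1-\delta$, the cells without a training input have total mass at most $(r+\log(1/\delta))/N$. Suppose that $x$ shares a cell with $x_n$ and that $|x'-x|<M/2$. Then $|x'-x_n|<M$, and (C1) gives
\[
y_nf(W;x')\ge p_n-|x'-x_n|\prod_k\|W_k\|>0 .
\]
This proves the first bound.

By \cite[Theorem 1]{GRS}, the class of $K$-layer ReLU networks whose layers have Frobenius norm at most $1$ has Rademacher complexity $\mathfrak R\le(\sqrt{2K\log2}+1)/\sqrt N\le2\sqrt{K/N}$ on inputs in the unit ball. By the margin bound \cite[Theorem 5.8]{MRT}, for fixed $\lambda>0$ and with probability at least $1-\delta$, every member of this class with training margin at least $\lambda$ has test error at most $2\mathfrak R/\lambda+\sqrt{\log(1/\delta)/(2N)}$. By (C2), this applies to $f(V(t);\cdot)$ with $\lambda=M/2$ for all large $t$.
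\end{proof}

\section{The separability condition and the role of the dimension}\label{app:data}

Suppose that one input coordinate is a nonzero constant and that the two classes have disjoint supports. These supports are compact. The functions $x\mapsto\E_z[\varphi(z)\sigma(z\cdot x)]$ with $\varphi$ bounded form a linear space. Its uniform closure contains $\sigma(w\cdot x)$ for every $w$: take for $\varphi$ the indicator of a small ball around $w$, divided by its Gaussian mass. By the universal approximation theorem \cite{Leshno}, the space is dense in the continuous functions on the support. So it contains a function within $1/2$ of the label. Dividing by $\sup|\varphi|$ gives \eqref{sep}.

Under \eqref{sep}, a kernel classifier needs a number of examples that depends on $\gamma$ but not on $d$. The network trained for infinite time does not share this property, so some measure of the size of the support must appear in Theorem \ref{main}.

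\begin{proposition}\label{prop:lower}
For every $d\ge2$ there is a distribution satisfying \eqref{sep} with $\gamma=1/40$ and with the following property. For every $K\ge3$ and every initialization satisfying \eqref{adm}, with probability at least $1-\delta-2^{-N}$, every trajectory has
\[
\liminf_{t\to\infty}\err(W(t))\ge\frac12\Big(1-\frac N{d-1}\Big).
\]
\end{proposition}

\begin{proof}
Let $e_1,\dots,e_d$ be the standard basis. With probability $1/2$ take $x=x^-=e_1/\sqrt2$ and $y=-1$. Otherwise take $x=x^i=(e_1+e_i)/\sqrt2$ and $y=1$, with $i$ uniform in $\{2,\dots,d\}$. For $\varphi(z)=(5-6\sign(z\cdot e_1))/11$ we get
\[
F(x)=\frac{5|x|-6\,x\cdot e_1}{11\sqrt{2\pi}},
\]
and \eqref{sep} holds with $\gamma=1/40$.

With the stated probability, the sample contains $x^-$ and the event of Lemma \ref{lem:init} holds. By Proposition \ref{prop:any}, $\limsup_tf(V;x^-)<0$ and $\rho_1\to\infty$. If $x^i$ is not in the sample, then $\Gamma_1e_i=0$, so the column $W_1e_i$ never changes. Therefore
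\[
|f(V;x^i)-f(V;x^-)|\le|W_1^0e_i|/\rho_1\to0 .
\]
So every such $x^i$ is misclassified for all large $t$, and there are at least $d-1-N$ of them.
\end{proof}

\end{document}
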